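\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\Vs}{\mathsf V_{*}}
\newcommand{\Vsp}{\mathsf V_{\mathrm{sp}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Fixed-Length Strong Coordination with Small Error:\\ Moderate Deviations at Regular Boundary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rate needed for strong coordination with blocklength $n$, small error $\epsilon$ and rate-limited common randomness. The target is a strictly positive, non-product law on finite alphabets. The operating point is a regular point of the boundary of the asymptotic region: its optimal auxiliary variable is unique, and either the boundary is smooth there or only the sum-rate constraint is active. For $\epsilon\to0$ with $\epsilon\ge\exp(-n^{1/6})$, we prove that the optimal rate exceeds its limit by $(1+o(1))Q^{-1}(\epsilon)\sqrt{\Vs/n}$, and we give a single-letter formula for $\Vs$. This constant equals the variance of the weighted information density on one side of an explicit threshold. On the other side it is smaller, by a factor that can be arbitrarily large. For all subexponentially small errors the inner bound still holds, together with a second outer bound. Under an explicit condition these two meet, and they then give the leading term of the reliability function near the boundary.
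\end{abstract}

\section{Introduction}

In strong coordination, two nodes use a message and common randomness to produce actions whose joint law is close in $L^1$ distance to an i.i.d.\ target~\cite{cpc}. The asymptotic trade-off between the two resources is known~\cite{cuff,bennett}. It runs from Wyner's common information~\cite{wyner}, when there is no common randomness, to the mutual information, when common randomness is unlimited.

Cervia, Oechtering and Skoglund~\cite{cos} asked how this trade-off changes when the blocklength $n$ and the error $\epsilon$ are prescribed. Following the theory of channel coding and lossy compression~\cite{ppv,kv}, they proposed a correction $Q^{-1}(\epsilon)\sqrt{\mathsf V/n}$, where $Q$ is the Gaussian tail function and $\mathsf V$ is the variance of an information density. They also discussed errors that decay polynomially or exponentially in $n$. Small errors matter because errors accumulate when a code is used on many blocks. The bounds of~\cite{cos} do not resolve this regime: they contain a term of order $n^{-1/2}$ inside $Q^{-1}$, and the outer bound on the sum rate has a further term of order $\epsilon\log(1/\epsilon)$.

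In channel coding, vanishing but subexponential errors are described by moderate deviations~\cite{aw}. For channel simulation with \emph{unlimited} common randomness, both the moderate deviations~\cite{cao} and the error exponent~\cite{lly,occb} are known. In these problems the constant that governs small errors is the variance of the information density. With limited common randomness, the decoder's private randomness matters and an auxiliary variable enters. Yu and Tan~\cite{yt} proved an exponential strong converse for Wyner's problem and pointed out the difficulty of finer converses. Exact synthesis with variable-length codes~\cite{yt2,yu} and finite-length empirical coordination~\cite{mcl} concern different criteria. We know of no earlier matching inner and outer bounds on the cost of a vanishing $L^1$ error under limited common randomness.

For a strictly positive target, a regular boundary point (Definition~\ref{def:reg}), and $\epsilon\to0$ with $\epsilon\ge\exp(-n^{1/6})$, we prove
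\begin{equation}\label{eq:intro}
\text{optimal rate}=\text{asymptotic rate}+\underbrace{(1+o(1))\,Q^{-1}(\epsilon)\sqrt{\Vs/n}}_{\text{cost of accuracy}} .
\end{equation}
The constant $\Vs$ can be smaller than the variance of the information density. The joint type of the actions fluctuates for two reasons: the choice of the codeword, and the independence of the two actions given the codeword. The second fluctuation acts as Gaussian noise that no good code can remove. It blurs the first, so a code can omit certain costly codewords without a visible effect on the output. The formula for $\Vs$ says which codewords can be omitted.

\subsection{Contributions}

\paragraph*{Inner bound}
Theorem~\ref{th:in} achieves~\eqref{eq:intro} for every subexponentially small error. We reweight the usual codebook law so that it vanishes outside an ellipsoid while its low Hermite moments are preserved. We then apply soft covering and the likelihood encoder~\cite{cuff}. Matching moments under Gaussian noise is the idea behind the quadrature constellations of Wu and Verd\'u~\cite{wv}, and our estimate of Hermite coefficients is similar to Vemuri's~\cite{vem}.

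\paragraph*{Outer bound}
Theorem~\ref{th:out} matches the inner bound when $\epsilon\ge\exp(-n^{1/6})$, and gives a bound of sphere-packing type for all subexponentially small errors. The main step shows that the joint type produced by any near-optimal code has a Gaussian component, with a precision fine enough to test against oscillating functions. This is related to the anti-concentration behind the Gap-Hamming lower bound~\cite{cr,ry}. Splitting a rectangle into well-behaved pieces is an idea from communication complexity~\cite{glmwz,kmr}. Our extremal choice of the pieces is in the spirit of Austin~\cite{austin}, and the property they satisfy is a form of entropic independence~\cite{anari}.

\paragraph*{Reliability function and phase transition}
Corollary~\ref{cor:rel} bounds the reliability function near a regular point and determines its leading term under an explicit condition. For the binary symmetric channel we locate the transition at which $\Vs$ drops below the variance.

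\subsection{Organization of the paper}
Section~\ref{sec:model} gives the model and preliminary facts, and Section~\ref{sec:main} states the results. The inner and outer bounds are proved in Sections~\ref{sec:in} and~\ref{sec:out}. Section~\ref{sec:disc} treats the binary example and the limits of the results.

\section{System model and background}\label{sec:model}

\subsection{Notation and preliminary results}
Logarithms are natural and $|\cdot|$ is the Euclidean norm. A product of two vectors written without a dot is taken coordinatewise. We put
\[
L=\log(1/\epsilon),\qquad \Delta=\sqrt{2nL}.
\]
Limits are taken along an arbitrary sequence of pairs $(\epsilon,n)$ with $L\to\infty$ and $L/n\to0$. Thus $Q^{-1}(\epsilon)\sim\sqrt{2L}$ and $L+\log n=o(\Delta)$. The letter $c$ denotes positive constants that do not depend on $(\epsilon,n)$, and $N$ is a standard Gaussian vector independent of everything else.

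We use the moderate deviation principle~\cite[Thm.~3.7.1]{dz}. It states that a sum of $n$ bounded, centered i.i.d.\ vectors with identity covariance, divided by $\Delta$, satisfies a large deviation principle (LDP) with speed $L$ and rate $|y|^2$.

The Hermite functions $\mathsf H_k$ form an orthonormal basis of $L^2(\mathbb R)$. Each is a polynomial of degree $k$ times $e^{-s^2/2}$, and $|\mathsf H_k|\le1$. Their generating function and Mehler's formula are~\cite{folland}
\begin{align}
\sum_k \mathsf H_k(s)\frac{w^k}{\sqrt{k!}}&=\pi^{-1/4}e^{-s^2/2+\sqrt2 sw-w^2/2},\label{eq:gen}\\
\sum_k e^{-k\xi}\mathsf H_k(s)\mathsf H_k(s')&=c_\xi\exp\Big(-\frac{(s^2+s'^2)\cosh\xi-2ss'}{2\sinh\xi}\Big),\qquad \xi>0.\label{eq:mehler}
\end{align}
Taking $s=s'$ gives $\mathsf H_k(s)^2\le c_\xi e^{k\xi-s^2\tanh(\xi/2)}$. Choosing $\xi$ small, we obtain, for fixed $\delta>0$ and $k=O(L)$,
\begin{equation}\label{eq:tail}
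\int_{s^2>2k+\delta L}\big(|\mathsf H_k|+\mathsf H_k^2\big)\,ds\le e^{-cL}.
\end{equation}

\subsection{Point-to-point setting}
The target $\bar P_{UV}$ is a strictly positive law on a finite set $\mathcal U\times\mathcal V$, under which $U$ and $V$ are dependent. The source is $U^n\sim\bar P_U^{\otimes n}$. The common randomness $C$ is uniform on $\mathcal C$ and independent of $U^n$. A code consists of a stochastic encoder $P_{M|U^nC}$, with $M\in\mathcal M$, and a stochastic decoder $P_{V^n|MC}$. It has rates $(R,R_0)$ if $|\mathcal M|\le e^{nR}$ and $|\mathcal C|\le e^{nR_0}$. Its error is $\|P_{U^nV^n}-\bar P_{UV}^{\otimes n}\|_1$.

The following is a version of Cuff's construction~\cite{cuff}.

\begin{lem}[Soft covering]\label{lem:sc}
Let $U^n-W-V^n$ be a Markov chain with law $\tilde P$, and let $\gamma>0$. Let $\mathcal B$ be the event that
\[
\log\frac{\tilde P(U^n|W)}{\bar P_U^{\otimes n}(U^n)}>\log|\mathcal M|-\gamma
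\quad\text{or}\quad
\log\frac{\tilde P(U^n,V^n|W)}{\bar P_{UV}^{\otimes n}(U^n,V^n)}>\log(|\mathcal M||\mathcal C|)-\gamma .
\]
Then some code has error at most $2\|\tilde P_{U^nV^n}-\bar P_{UV}^{\otimes n}\|_1+4\tilde P(\mathcal B)+2e^{-\gamma/2}$.
\end{lem}
\begin{IEEEproof}
Draw codewords $W_{mc}$ independently from $\tilde P_W$. Let $\Gamma$ be the law in which $(M,C)$ is uniform and $(U^n,V^n)\sim\tilde P(\cdot|W_{MC})$. Separate the terms that exceed the second threshold and bound the variance of the others. This gives
\[
\E\|\Gamma_{U^nV^n}-\tilde P_{U^nV^n}\|_1\le2\tilde P(\mathcal B)+\sum\sqrt{e^{-\gamma}\bar P_{UV}^{\otimes n}\tilde P_{U^nV^n}}\le 2\tilde P(\mathcal B)+e^{-\gamma/2}.
\]
The first threshold gives the same bound for $\E\|\Gamma_{U^n|C=c}-\tilde P_{U^n}\|_1$. The code $(\Gamma_{M|U^nC},\Gamma_{V^n|MC})$ induces a law at distance $\|\Gamma_{CU^n}-P_C\bar P_U^{\otimes n}\|_1$ from $\Gamma$. The triangle inequality finishes the proof.
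\end{IEEEproof}

\subsection{Asymptotic case}
The closure of the set of rates at which the error can tend to zero is the set of $(R,R_0)$ such that
\begin{equation}\label{eq:region}
R\ge I(U;W),\qquad R+R_0\ge I(UV;W)
\end{equation}
for some Markov chain $U-W-V$ with marginal $\bar P_{UV}$~\cite{cuff,bennett}. Let $R^*=R^*(R_0)$ be the least such $R$. For $\beta\in(0,1]$ the region lies in the half-plane $R+\beta R_0\ge C_\beta$, where
\begin{equation}\label{eq:Cb}
C_\beta=\min_{U-W-V}\ (1-\beta)I(U;W)+\beta I(UV;W).
\end{equation}
We identify an auxiliary variable $W$ with the law of the random pair $(p_W,q_W)=(P_{U|W},P_{V|W})$. The minimum is thus over probability measures on pairs $(p,q)$ with $\E[p\otimes q]=\bar P_{UV}$. By Carath\'eodory's theorem, some minimizer has finite support.

\section{Non-asymptotic case: definitions and main results}\label{sec:main}

Fix $R_0\ge0$. Let $R(\epsilon,n)$ be the least $R$ for which a code of length $n$ and rates $(R,R_0)$ has error at most $\epsilon$.

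\begin{defi}[Regular point]\label{def:reg}
The point $(R^*,R_0)$ is \emph{regular} if $R^*+\beta R_0=C_\beta$ for some $\beta\in(0,1]$ such that
\begin{enumerate}
\item[(i)] the minimizer $W$ in~\eqref{eq:Cb} is unique, and
\item[(ii)] either $I(U;W)<R^*$, or $R_0>0$ and $R^*(\cdot)$ is differentiable at $R_0$.
\end{enumerate}
\end{defi}

Any auxiliary variable satisfying~\eqref{eq:region} at a regular point is the minimizer. Hence $I(U;W)\le R^*$ and $I(UV;W)=R^*+R_0$, and the first case of (ii) forces $\beta=1$. From now on we fix a regular point and write $\bar P=\bar P_{UWV}$ for the optimal law.

The weighted information density is
\[
\imath=(1-\beta)\,\imath(U;W)+\beta\,\imath(UV;W)=\log p_W(U)+\beta\log q_W(V)+h(U,V),
\]
where $h(u,v)=-\log\bar P_U(u)-\beta\log\bar P_{V|U}(v|u)$. Its mean is $C_\beta$, and we denote its variance by $\mathsf V$.

For a function $f$ of $(U,V)$, define its additive part and its interaction by
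\[
f^+=\E[f|U,W]+\E[f|V,W]-\E[f|W],\qquad f^\perp=f-f^+.
\]
By the Markov property, $f^+$ is the orthogonal projection of $f$ onto the sums of a function of $(U,W)$ and a function of $(V,W)$. Let $d=|\mathcal U||\mathcal V|-1$. Choose an orthonormal basis $b=(b_1,\dots,b_d)$ of the centered functions in $L^2(\bar P_{UV})$ such that
\[
\E[b_j^\perp b_k^\perp]=\eta_j^2\,\mathbf 1\{j=k\},\qquad \eta_j\in[0,1].
\]
Put $\rho_j=\sqrt{1-\eta_j^2}$ and $\mathcal J=\{j:\rho_j>0\}$. The functions $\chi_j=b_j^+/\rho_j$, $j\in\mathcal J$, are orthonormal, and $\E[\chi_j|U,V]=\rho_jb_j$. Finally, let
\[
a_j=\E[\imath\,\chi_j],\qquad B=\E[(h^\perp)^2].
\]

\begin{defi}\label{def:V}
For weights $\kappa_j\ge1$, define $\mathsf V[\kappa]$ by
\begin{equation}\label{eq:V}
\sqrt{\mathsf V[\kappa]}=\max\Big\{a\cdot\theta+\sqrt{B(1-|\theta|^2)}\ :\ \theta\in\mathbb R^{\mathcal J},\ \sum_j\kappa_j\theta_j^2\le1\Big\}.
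\end{equation}
Set $\Vs=\mathsf V[\kappa^*]$ and $\Vsp=\mathsf V[\kappa^{\mathrm{sp}}]$, where
\[
\kappa^*_j=\frac{\artanh\eta_j}{\eta_j}\quad(\kappa_j^*=1\text{ if }\eta_j=0),\qquad
\kappa^{\mathrm{sp}}_j=\frac1{1-\eta_j^2}.
\]
\end{defi}

\begin{theo}[Inner bound]\label{th:in}
Let the target be strictly positive and non-product, and let $(R^*,R_0)$ be regular. If $L\to\infty$ and $L=o(n)$, then
\[
R(\epsilon,n)\le R^*+(1+o(1))\,Q^{-1}(\epsilon)\sqrt{\Vs/n}.
\]
\end{theo}

\begin{theo}[Outer bound]\label{th:out}
Under the assumptions of Theorem~\ref{th:in}:
\begin{enumerate}
\item[(a)] $R(\epsilon,n)\ge R^*+(1-o(1))\,Q^{-1}(\epsilon)\sqrt{\Vsp/n}$;
\item[(b)] if moreover $L\le n^{1/6}$, the same holds with $\Vs$ in place of $\Vsp$, so that
\[
R(\epsilon,n)=R^*+(1+o(1))\,Q^{-1}(\epsilon)\sqrt{\Vs/n}.
\]
\end{enumerate}
\end{theo}

Both proofs use a Lagrange multiplier, which plays the role of the tilted information in~\cite{kv,watanabe}.

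\begin{lem}\label{lem:dual}
There is a function $\lambda(u,v)$ with $\E\lambda=C_\beta$ such that, for all laws $p,q$,
\[
s(p,q):=\E_{p\otimes q}[h-\lambda]-H(p)-\beta H(q)\ge0.
\]
A probability measure on pairs $(p,q)$ with $\E[p\otimes q]=\bar P_{UV}$ is optimal exactly when $\E s=0$. With $\lambda_j=\E[\lambda b_j]$ and $h_j=\E[hb_j]$,
\[
\imath=C_\beta+a\cdot\chi+h^\perp,\qquad a_j=\rho_j\lambda_j,\qquad B=\sum_j\eta_j^2h_j^2>0.
\]
\end{lem}
\begin{IEEEproof}
The maximum of $\E[H(p)+\beta H(q)]$ subject to $\E[p\otimes q]=P$ is a concave function of $P$. Let $P\mapsto\E_Pg$ support it at the interior point $\bar P_{UV}$, and put $\lambda=h-g$. This gives the first two assertions.

Each $(p_w,q_w)$ minimizes $s$. Minimizing in each argument separately shows that $p_w$ and $q_w$ are positive, and that $\log p_w(u)+\E[g|u,w]$ and $\beta\log q_w(v)+\E[g|v,w]$ depend only on $w$. Since $s(p_w,q_w)=0$, it follows that $\log p_W(U)+\beta\log q_W(V)=-g^+$. Thus $\imath=\lambda^++h^\perp$, and we expand $\lambda$ and $h$ in the basis $b$. If $B=0$, then $h$ is a function of $u$ plus a function of $v$, which would make $U$ and $V$ independent.
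\end{IEEEproof}

\begin{rem}[Phase transition]\label{rem:phase}
By Lemma~\ref{lem:dual}, $\mathsf V=|a|^2+B$. Over the unit ball, the objective in~\eqref{eq:V} has the unique maximizer $a/\sqrt{\mathsf V}$, with value $\sqrt{\mathsf V}$. Since $1\le\kappa_j^*\le\kappa_j^{\mathrm{sp}}$, we get $0<\Vsp\le\Vs\le\mathsf V$, and
\[
\mathsf V[\kappa]=\mathsf V\quad\Longleftrightarrow\quad\sum_j(\kappa_j-1)a_j^2\le B.
\]
\end{rem}

Let $\epsilon_n(R)$ be the least error at rates $(R,R_0)$. Let $\underline E(R)$ and $\overline E(R)$ be the lower and upper limits of $-\frac1n\log\epsilon_n(R)$.

\begin{cor}[Reliability function]\label{cor:rel}
For a strictly positive, non-product target and a regular point, as $\delta\downarrow0$,
\[
(1-o(1))\frac{\delta^2}{2\Vs}\le\underline E(R^*+\delta)\le\overline E(R^*+\delta)\le(1+o(1))\frac{\delta^2}{2\Vsp}.
\]
If $\sum_j a_j^2\eta_j^2/\rho_j^2\le B$, both bounds are asymptotic to $\delta^2/(2\mathsf V)$.
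\end{cor}
\begin{IEEEproof}
Suppose $\underline E(R^*+\delta_k)<\delta_k^2/(2\sigma^2)$ with $\delta_k\to0$ and $\sigma^2>\Vs$. Choose $n_k$ so that $L_k=n_k\delta_k^2/(2\sigma^2)\to\infty$ and $\epsilon_{n_k}(R^*+\delta_k)>e^{-L_k}$. This contradicts Theorem~\ref{th:in}. The upper bound follows from Theorem~\ref{th:out}(a) in the same way, and the last claim follows from Remark~\ref{rem:phase}.
\end{IEEEproof}

\section{Inner bound}\label{sec:in}

\paragraph*{Outline of the proof of Theorem~\ref{th:in}}
We show that the actions are insensitive to the high Hermite components of a reweighting of the codeword types. This lets us confine those types to an ellipsoid. A short second block then balances the two rate constraints.

Fix $\sigma>\sqrt{\Vs}$ and $\delta>0$. Let $\tau\in(0,1/2)$ be small, depending on $\sigma$ and $\delta$. Define
\begin{equation}\label{eq:tilde}
\tilde\eta_j^2=(1-\tau)\eta_j^2+\frac\tau2,\qquad \xi_j=\artanh\tilde\eta_j,\qquad\tilde\kappa_j=\frac{\xi_j}{\tilde\eta_j},\qquad
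\psi_k(\vartheta)=\prod_j\tilde\eta_j^{-1/4}\,\mathsf H_{k_j}\big(\vartheta_j/\sqrt{\tilde\eta_j}\big).
\end{equation}
In this section $j$ ranges over $\mathcal J$, so $\tilde\kappa_j\to\kappa_j^*$ as $\tau\to0$. The $\psi_k$ form an orthonormal basis of $L^2(\mathbb R^{\mathcal J})$. Let $\Pi$ be the orthogonal projection onto the span of those with $k\cdot\xi\le(1+\tau)L$. Its rank is $L^{O(1)}$.

Let $m=\lceil(1-\tau)n\rceil$, draw $(U^m,W^m,V^m)\sim\bar P^{\otimes m}$, and put
\[
\Theta=\sqrt{\frac{1-\tau}{m}}\sum_{i\le m}\chi(U_i,W_i,V_i)+\sqrt\tau\,N.
\]

\subsection{What the actions reveal about the codeword}

\begin{lem}\label{lem:herm}
Let $F$ be a function of $(U^m,V^m)$ with $|F|\le1$, and let $f$ be the density of the signed measure $\E[F\,;\Theta\in d\vartheta]$. Then, uniformly in $F$,
\[
\|f-\Pi f\|_2\le e^{-(1+\tau)L+o(L)}.
\]
\end{lem}
\begin{IEEEproof}
Let $\mathcal L(z)=\E[Fe^{z\cdot\Theta}]$ for $z=x+iy$. Conditioning on $(U^m,V^m)$ gives
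\[
|\mathcal L(z)|\le e^{\tau(|x|^2-|y|^2)/2}\Big(\E\Big|\E\big[e^{z\cdot\chi\sqrt{(1-\tau)/m}}\,\big|\,U,V\big]\Big|\Big)^m.
\]
The vector $\chi$ has identity covariance, and its mean conditional covariance given $(U,V)$ is $\diag(\eta_j^2)$. A second-order Taylor expansion therefore gives, for $|z|=O(\sqrt L)$,
\begin{equation}\label{eq:fine}
|\mathcal L(z)|\le\exp\Big(\tfrac12|x|^2-\tfrac12\sum_j\tilde\eta_j^2y_j^2+o(L)\Big).
\end{equation}
For all $z$, Hoeffding's lemma gives
\begin{equation}\label{eq:crude}
|\mathcal L(z)|\le\exp\big(O(|x|^2)-\tau|y|^2/2\big).
\end{equation}

Consider the entire function $\mathcal G(w)=\sum_k\langle f,\psi_k\rangle w^k/\sqrt{k!}$, in multi-index notation. By~\eqref{eq:gen} and a Gaussian integral, for every real $x$,
\[
\mathcal G(w)=c\int\mathcal L(z)\prod_j\exp\Big(\tfrac12\tilde\eta_jz_j^2-\sqrt{2\tilde\eta_j}\,z_jw_j+\tfrac12w_j^2\Big)\,dy.
\]
Let $|w|=O(\sqrt L)$ and take $x_j=\sqrt{2\tilde\eta_j}\,\mathrm{Re}\,w_j/(1+\tilde\eta_j)$. By~\eqref{eq:crude}, the range where $|y|$ exceeds a large multiple of $\sqrt L$ contributes at most $1$. On the remaining range we use~\eqref{eq:fine} and complete the square in $y$. Since $(1-\tilde\eta_j)/(1+\tilde\eta_j)=e^{-2\xi_j}$, the result is
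\[
|\mathcal G(w)|\le\exp\Big(\tfrac12\sum_je^{-2\xi_j}|w_j|^2+o(L)\Big).
\]
Cauchy's estimate on the torus $|w_j|^2=k_je^{2\xi_j}$ and Stirling's formula give $|\langle f,\psi_k\rangle|\le e^{-k\cdot\xi+o(L)}$ for $|k|=O(L)$.

For arbitrary $w$, use only~\eqref{eq:crude} and take $x$ to be a small multiple of $\mathrm{Re}\,w$. The same calculation gives $|\mathcal G(w)|=O(e^{(1-c)|w|^2/2})$, and hence $|\langle f,\psi_k\rangle|=O(e^{-c|k|})$ for all $k$. Apply the first coefficient bound up to a large multiple of $L$, apply the second beyond it, and sum the squares.
\end{IEEEproof}

\subsection{Reweighting the codebook}

Let $\mathcal E=\{\vartheta:\sum_j\tilde\kappa_j\vartheta_j^2\le2(1+2\tau)L\}$. This set lies in the ball $\mathcal D=\{|\vartheta|^2\le4L\}$.

\begin{lem}\label{lem:weight}
There is a function $0\le\omega\le2$, vanishing outside $\mathcal E$, such that $\E[F\,(\omega(\Theta)-1)]=o(\epsilon)$ uniformly over the functions $F$ of Lemma~\ref{lem:herm}.
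\end{lem}
\begin{IEEEproof}
If $k\cdot\xi\le(1+\tau)L$ and $\delta'$ is small enough, the box $\{\vartheta_j^2\le\tilde\eta_j(2k_j+\delta'L)\text{ for all }j\}$ lies in $\mathcal E$. By~\eqref{eq:tail}, the operator $\mathbf 1_{\mathcal E^c}\Pi$ has norm at most $e^{-cL}$. Hence $\Pi\mathbf 1_{\mathcal E}\Pi$ is within $e^{-cL}$ of the identity on the range of $\Pi$, and $\|\Pi\mathbf 1_{\mathcal D\setminus\mathcal E}\|_2\le e^{-cL}$.

We can therefore solve $\Pi(\mathbf 1_{\mathcal E}\psi)=\Pi\mathbf 1_{\mathcal D\setminus\mathcal E}$ with $\psi$ in the range of $\Pi$ and $\|\psi\|_\infty\le L^{O(1)}\|\psi\|_2\le1$. Put $\omega=\mathbf 1_{\mathcal E}(1+\psi)$, so that $\Pi(\omega-\mathbf 1_{\mathcal D})=0$. Then
\[
\big|\E[F(\omega(\Theta)-1)]\big|\le\|f-\Pi f\|_2\,\|\omega-\mathbf 1_{\mathcal D}\|_2+\mathbb P\{\Theta\notin\mathcal D\}\le e^{-(1+\tau)L+o(L)}+e^{-2L+o(L)}.
\]
\end{IEEEproof}

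Let $\tilde P$ be the law of $(U^m,W^m,V^m,N)$ reweighted by $\omega(\Theta)/\E\omega(\Theta)$, a factor that is at most $3$. By Lemma~\ref{lem:weight},
\begin{equation}\label{eq:marg}
\|\tilde P_{U^mV^m}-\bar P_{UV}^{\otimes m}\|_1=o(\epsilon).
\end{equation}
Let $W'$ consist of $W^m$ and the joint types of $(U^m,W^m)$ and of $(V^m,W^m)$. Since $\chi$ is additive, $\Theta$ is a function of $(W',N)$. The reweighting therefore leaves the conditional law of $(U^m,V^m)$ given $W'$ unchanged, and $U^m-W'-V^m$ is a Markov chain under $\tilde P$.

Write $S_1=\sum_{i\le m}\imath(U_i;W_i)$, $S_2=\sum_{i\le m}\imath(U_iV_i;W_i)$ and $S=(1-\beta)S_1+\beta S_2$. We claim that
\begin{equation}\label{eq:S}
\tilde P\{S>mC_\beta+\sigma\Delta\}=o(\epsilon).
\end{equation}
Let $(\theta,y)$ be the sum of the vectors $(\chi,h^\perp/\sqrt B)$ divided by $\sqrt{2mL}$, and let $\zeta=N/\sqrt{2L}$. Before reweighting, $(\theta,y,\zeta)$ satisfies an LDP with rate $|\theta|^2+y^2+|\zeta|^2$. The event in~\eqref{eq:S}, together with $\Theta\in\mathcal E$, implies
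\[
a\cdot\theta+\sqrt B\,y\ge\sigma,\qquad\sum_j\tilde\kappa_j\big(\sqrt{1-\tau}\,\theta_j+\sqrt\tau\,\zeta_j\big)^2\le1+2\tau.
\]
At $\tau=0$ this closed set misses the closed unit ball, because $\sigma>\sqrt{\Vs}$. By compactness it also misses that ball for small $\tau$. Its probability is then at most $e^{-(1+c)L}$, which proves~\eqref{eq:S}.

\subsection{Balancing the two rate conditions}

The last $n'=n-m$ triples are drawn i.i.d.\ given $W'$, from a Markov chain $U-W''-V$ with marginal $\bar P_{UV}$. This chain is chosen as a function of $W'$. Any such choice preserves~\eqref{eq:marg} for the whole block, and it preserves the Markov property for the auxiliary variable $(W',W''^{\,n'})$. We choose it so that, with probability $1-o(\epsilon)$,
\begin{equation}\label{eq:two}
S_1+n'I(U;W'')\le nR^*+\sigma\Delta,\qquad
S_2+n'I(UV;W'')\le n(R^*+R_0)+\sigma\Delta+o(\Delta).
\end{equation}

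If $I(U;W)<R^*$, take $W''=W$. Then $\beta=1$, the second inequality follows from~\eqref{eq:S}, and the first has linear slack.

Otherwise $|S_1-mR^*|=O(\Delta)$ with probability $1-o(\epsilon)$. Since $S_1$ is a function of $W'$, we may define $r$ by $S_1+n'r=nR^*+\sigma\Delta$. Then $r-R^*=O(\Delta/n')=o(1)$. The derivative of $R^*(\cdot)$ at $R_0$ is $-\beta$, so there is a boundary point $(r,r_0)$ with $r+\beta r_0=C_\beta+o(\Delta/n')$. Let $W''$ satisfy~\eqref{eq:region} at this point. The first inequality in~\eqref{eq:two} holds by construction. The second follows from~\eqref{eq:S} and the identity
\[
(1-\beta)(S_1+n'r)+\beta\big(S_2+n'(r+r_0)\big)=S+n'(r+\beta r_0).
\]

The information densities of the second block are at most $-\log\min\bar P_{UV}$ and satisfy $\E e^{-\imath}\le1$, so their variances are uniformly bounded. By Bernstein's inequality, their sums exceed their means by $\delta\Delta$ with probability at most $2e^{-c\delta^2L/\tau}$, where $c$ depends only on the target. This is $o(\epsilon)$ for small $\tau$.

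Finally, there are only $n^{O(1)}$ types. Conditioning on them therefore adds at most $2L+O(\log n)=o(\Delta)$ to the two log-ratios in Lemma~\ref{lem:sc}, except with probability $o(\epsilon)$. Apply that lemma with $\gamma=4L$ and $nR=nR^*+(\sigma+2\delta)\Delta$. The error is $o(\epsilon)$. Letting $\sigma\downarrow\sqrt{\Vs}$ and $\delta\downarrow0$ proves Theorem~\ref{th:in}.

\section{Outer bound}\label{sec:out}

Consider a sequence of codes with error at most $\epsilon$ and $nR\le nR^*+\sigma\Delta$, for a fixed $\sigma>0$. We show that $\sigma^2\ge\Vsp$, and that $\sigma^2\ge\Vs$ when $L\le n^{1/6}$. We first split the code into product laws that have a Gaussian component. The rate limits the total weight of the pieces with a given center, whereas accuracy requires that weight to be present.

Put $\Lambda=\log(n/L)$, so that $\Lambda\to\infty$ and $\log n\le\Lambda+L$. The notation $\tilde O$ hides fixed powers of $\Lambda$. All estimates are uniform over the pieces constructed below. Let
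\[
Y=n^{-1/2}\sum_{i\le n}b(U_i,V_i)\in\mathbb R^d.
\]
We write $\boldsymbol\lambda=(\lambda_j)$ and $\mathbf h=(h_j)$, and we extend vectors in $\mathbb R^{\mathcal J}$ to $\mathbb R^d$ by zeros.

\subsection{The information spectrum of a code}

Given $(M,C)$, the sequences $U^n$ and $V^n$ are independent. Call their conditional laws $\mu_0$ and $\nu_0$. Then
\[
\frac{\mu_0(U^n)}{\bar P_U^{\otimes n}(U^n)}\le\frac1{P(M|C)},\qquad
\frac{\mu_0(U^n)\nu_0(V^n)}{P(U^n,V^n)}\le\frac1{P(M,C)}.
\]
The right-hand sides exceed $e^{nR+L}$ and $e^{n(R+R_0)+L}$, respectively, with probability at most $\epsilon$ each. Also $P_{U^nV^n}>2\bar P_{UV}^{\otimes n}$ with probability at most $\epsilon$. We combine the two bounds with weights $1-\beta$ and $\beta$, and apply the moderate deviation principle to $Y$ under the target law. Outside an event of probability $O(\epsilon)$, which we call \emph{bad},
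\begin{equation}\label{eq:good}
\log\mu_0(U^n)+\beta\log\nu_0(V^n)+\sum_ih(U_i,V_i)\le nC_\beta+\sigma\Delta+L+1,\qquad |Y|\le2\sqrt L .
\end{equation}

\subsection{Decomposition into stable laws}

For a law $\mu$ on $\mathcal U^n$ with marginals $p_i$, let $T(\mu)=\sum_iH(p_i)-H(\mu)\ge0$.

\begin{lem}\label{lem:dec}
Up to a remainder of mass at most $\epsilon$, every law $\mu_0$ on $\mathcal U^n$ is a finite mixture of laws $\mu$ with the following properties.
\begin{enumerate}
\item[(i)] For some number $\ell$, we have $\log\mu_0\ge-\ell$ on the support of $\mu$, and $H(\mu)\ge\ell-o(\Delta)$.
\item[(ii)] Let $K=1+\Lambda^4+\Lambda^2T(\mu)/\Delta$. If $\mu'\ll\mu$ has marginals $p'_i$ and $D=\D(\mu'\|\mu)$, then
\begin{equation}\label{eq:EI}
\sum_i\D(p_i'\|p_i)\le KD.
\end{equation}
\item[(iii)] If moreover $KD\le n$, then
\begin{equation}\label{eq:P2}
\D\big(\mu'\,\big\|\,{\textstyle\bigotimes_i}\,p_i\big)\le T(\mu)+D+O(\sqrt{nKD}),\qquad
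H(\mu')\ge H(\mu)-D-O(\sqrt{nD/K}).
\end{equation}
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Split $\mu_0$ into the levels $\{e^{-\ell}\le\mu_0<e^{1-\ell}\}$, $\ell=0,1,\dots$. All but $O(n)$ of these levels can be discarded at a total cost of $\epsilon/2$. Within a level, proceed as follows as long as the remaining mass exceeds $\epsilon/n^2$.

The support $A$ of the remaining mass satisfies $\log|A|\ge\ell-O(L+\log n)$. Let $\mu$ maximize
\[
H(\mu)-\Delta\Lambda^{-2}\log\big(\Delta\Lambda^2+T(\mu)\big)
\]
over the laws on $A$. Since $T\le n\log|\mathcal U|$, comparison with the uniform law gives $H(\mu)\ge\log|A|-O(\Delta/\Lambda)$. This is (i). Subtract the largest multiple of $\mu$ that leaves the remaining mass nonnegative. The support shrinks, so the procedure ends.

By concavity of the logarithm, $\mu$ also maximizes $H-T/(K-1)$, with $K$ held at its value for $\mu$. Equivalently, it maximizes $H(\mu)-K^{-1}\sum_iH(p_i)$. The first-order condition says that
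\begin{equation}\label{eq:foc}
\log\mu(u^n)-K^{-1}\sum_i\log p_i(u_i)\quad\text{is constant on the support of }\mu.
\end{equation}
Hence this last objective changes by $-D+K^{-1}\sum_i\D(p_i'\|p_i)$ when $\mu$ is replaced by $\mu'$. The change is nonpositive, which is~\eqref{eq:EI}.

For $|t|\le1/2$ we have $\log\E_p\exp(t(\log p+H(p)))=O(t^2)$, uniformly in $p$. The variational formula for divergence and~\eqref{eq:EI} then give
\[
\Big|\sum_i(\E_{p_i'}-\E_{p_i})\log p_i\Big|\le\inf_{0<t\le1/2}\big(KD/t+O(nt)\big)=O(\sqrt{nKD}).
\]
Together with~\eqref{eq:foc}, this gives both parts of~\eqref{eq:P2}.
\end{IEEEproof}

Apply the lemma to $\mu_0$ and $\nu_0$ for each value of $(M,C)$. Up to mass $2\epsilon$, the law of the code becomes a mixture of products $\mu\otimes\nu$, with levels $\ell,\ell'$ and marginals $p_i,q_i$. Discard the pairs whose conditional probability of the bad event exceeds $1/2$. Their total weight is $O(\epsilon)$.

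Fix a retained pair, and let $\bar K$ be the larger of its two constants $K$. Let $\tilde u_i\in\mathbb R^{\mathcal U}$ be the indicator vector of $u_i$ minus $p_i$, and define $\tilde v_i$ in the same way. By~\eqref{eq:EI}, Pinsker's inequality and the variational formula, $\log\E_\mu\exp(\sum_it_i\cdot\tilde u_i)\le\bar K\sum_i|t_i|^2/2$. The same holds for $\nu$. The Efron--Stein inequality for the independent variables $U^n$ and $V^n$ now gives $\E|Y-\E Y|^2=O(\bar K)$.

Some outcome therefore satisfies both~\eqref{eq:good} and $|Y-\E Y|=O(\sqrt{\bar K})$. The sums of $h$ and of $\lambda$ are affine functions of $Y$, so Lemma~\ref{lem:dec}(i) gives
\begin{align}
\sum_is(p_i,q_i)+T(\mu)+\beta T(\nu)&=\E\sum_i(h-\lambda)(U_i,V_i)-H(\mu)-\beta H(\nu)\label{eq:id}\\
&\le O\big(\Delta+\sqrt{n\bar K}\big).\nonumber
\end{align}
All terms on the left are nonnegative. Substituting in the definition of $K$ gives $\bar K=O(\Lambda^4+\Lambda^2\sqrt{\bar K})$. Hence
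\begin{equation}\label{eq:K}
\bar K=O(\Lambda^4),\qquad T(\mu)+T(\nu)=\tilde O(\Delta),\qquad\sum_is(p_i,q_i)=o(n),\qquad|\E Y|=o(\sqrt n).
\end{equation}
By the last two estimates and Lemma~\ref{lem:dual}, every limit point of the empirical law of the pairs $(p_i,q_i)$ is a minimizer in~\eqref{eq:Cb}. By uniqueness, this empirical law converges to the law of $(p_W,q_W)$.

\subsection{The Gaussian component}

Put $r=\Lambda^2\sqrt{L/n}$. For a complex measure $\mu'$ on $\mathcal U^n$, define the tensor
\[
\mathbf t(\mu')=\sum_{u^n}\mu'(u^n)\bigotimes_{i\le n}\big(1,\sqrt r\,\tilde u_i\big).
\]

\begin{lem}\label{lem:level}
If $\mu$ belongs to a retained pair and $\mu'\le e^{2L\Lambda^2}\mu$ is a probability law, then
\[
\log|\mathbf t(\mu')|\le\tilde O\big(L(L/n)^{1/4}\big).
\]
\end{lem}
\begin{IEEEproof}
Call a law $\mu''\propto\mu'\prod_if_i(u_i)$ a \emph{tilt} if $|\log f_i|\le3r$ for all $i$. Let $D=\D(\mu''\|\mu)$. By~\eqref{eq:EI} and Pinsker's inequality,
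\[
D-2L\Lambda^2\le\D(\mu''\|\mu')\le\sum_i(\E_{\mu''}-\E_{\mu'})\log f_i\le O\Big(r\sqrt{n\bar K(D+L\Lambda^2)}\Big).
\]
Thus every tilt has divergence $\tilde O(L)$ from $\mu$.

Let $\Phi(u^n)=\E\prod_i(1+r\,\tilde u_i\cdot\tilde u_i')$, where $u'^n\sim\mu'$. Then $|\mathbf t(\mu')|^2=\E_{\mu'}\Phi$. The law $\hat\mu\propto\Phi\mu'$ is a mixture of tilts, so $\D(\hat\mu\|\mu)=\tilde O(L)$ by convexity. By~\eqref{eq:P2} and~\eqref{eq:K}, $\D(\hat\mu\|\bigotimes_ip_i)=\tilde O(\Delta)$. Also $\log\E_{\mu'}\Phi\le\E_{\hat\mu}\log\Phi$, because $\D(\hat\mu\|\mu')\ge0$.

Reveal $u^n\sim\hat\mu$ in an independent, uniformly random order $i_1,\dots,i_n$. Telescoping gives
\[
\Phi(u^n)=\prod_k(1+r\,\tilde u_{i_k}\cdot m_k),
\]
where $m_k$ is the mean of $\tilde u'_{i_k}$ under the tilt of $\mu'$ by the factors $i_1,\dots,i_{k-1}$. Under that tilt, the squared norms of the means of all the $\tilde u_i'$ sum to $\tilde O(L)$, by~\eqref{eq:EI}. The index $i_k$ is uniform among the $n-k+1$ remaining ones, so
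\[
\sum_k\E|m_k|^2\le\sum_k\min\Big\{2,\frac{\tilde O(L)}{n-k+1}\Big\}=\tilde O(L).
\]
Let $\hat m_k$ be the conditional mean of $\tilde u_{i_k}$ given the order and the coordinates revealed earlier. The chain rule and Pinsker's inequality give $\sum_k\E|\hat m_k|^2\le2\D(\hat\mu\|\bigotimes_ip_i)$. By Cauchy--Schwarz,
\[
\E_{\hat\mu}\log\Phi\le r\sum_k\E[\hat m_k\cdot m_k]\le\tilde O\big(r\sqrt{\Delta L}\big)=\tilde O\big(L(L/n)^{1/4}\big).
\]
\end{IEEEproof}

\begin{prop}\label{prop:rect}
Up to mass $O(\epsilon)$, the law of the code is a mixture of product laws, which we call rectangles. Each rectangle has a center $x\in\mathbb R^d$ with $|x|\le3\sqrt L$ and a matrix $\Sigma=\diag(\eta_j^2)+o(1)$, such that the following hold.
\begin{enumerate}
\item[(i)] The function $\Xi(z)=\E\exp(z\cdot(Y-x)-\frac12z^{\mathsf T}\Sigma z)$ satisfies
\[
\log|\Xi(z)|\le O(1)+L(L/n)^{1/5}\qquad(z\in\mathbb C^d,\ |z|\le\Lambda\sqrt L).
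\]
\item[(ii)] Along any sequence of rectangles, $(Y-x)/\sqrt{2L}$ satisfies an LDP with speed $L$ and rate $I(y)=\sum_jy_j^2/\eta_j^2$. Here $0/0=0$, and a positive number divided by $0$ is infinite.
\item[(iii)] Outside the bad event, $\boldsymbol\lambda\cdot x+\mathbf h\cdot(Y-x)\le(\sigma+o(1))\sqrt{2L}$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Fix a retained pair. Under $p_i\otimes q_i$, write $b(u,v)=\bar b_i+\alpha_i(u)+\alpha_i'(v)+\tilde b_i(u,v)$, where $\tilde b_i$ has zero mean in each variable separately. Let $\Sigma$ be the average over $i$ of the covariances of $\tilde b_i$. The convergence of the empirical law of $(p_i,q_i)$ gives $\Sigma\to\diag(\eta_j^2)$.

Partition $\mathcal U^n$ into $n^{O(1)}$ cells according to the integer parts of the coordinates of $\sum_i\alpha_i(u_i)$. Partition $\mathcal V^n$ in the same way. Discard the cells of probability below $e^{-L\Lambda^2}$, at a total cost $o(\epsilon)$. A rectangle is the product $\mu'\otimes\nu'$ of the conditional laws on two remaining cells. On it,
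\[
Y=x+e(U^n)+e'(V^n)+n^{-1/2}\sum_i\tilde b_i(U_i,V_i),\qquad |e|,|e'|=O(n^{-1/2}),
\]
for a constant vector $x$.

\emph{Proof of (i).} Let $\varepsilon=|z|/\sqrt n\le r/\Lambda$, $f_i=\exp(z\cdot\tilde b_i/\sqrt n)$ and $c_i=\E_{p_i\otimes q_i}f_i$. Averaging $f_i$ over either variable gives $1+O(\varepsilon^2)$. Hence
\[
f_i(u_i,v_i)=c_i\,(1,\sqrt r\,\tilde u_i)^{\mathsf T}M_i\,(1,\sqrt r\,\tilde v_i),\qquad
M_i=\begin{pmatrix}1&O(\varepsilon^2/\sqrt r)\\O(\varepsilon^2/\sqrt r)&O(\varepsilon/r)\end{pmatrix}.
\]
The lower right block has norm at most $1/2$, so $\|M_i\|\le1+O(\varepsilon^4/r)$. Also $\prod_ic_i=\exp(\frac12z^{\mathsf T}\Sigma z+O(n\varepsilon^3))$. We have
\[
\E e^{z\cdot(Y-x)}=\Big(\prod_ic_i\Big)\;\mathbf t(e^{z\cdot e}\mu')^{\mathsf T}\Big(\bigotimes_iM_i\Big)\,\mathbf t(e^{z\cdot e'}\nu').
\]
Since $|e^{z\cdot e}|\le2$, the measure $e^{z\cdot e}\mu'$ is a linear combination, with bounded coefficients, of three probability laws bounded by $5\mu'$. Lemma~\ref{lem:level} applies to each of them, and likewise on the side of $V^n$. The remaining errors $n\varepsilon^3$ and $n\varepsilon^4/r$ are $\tilde O(L\sqrt{L/n})$. This proves (i).

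\emph{Proof of (ii).} Fix $\zeta\in\mathbb R^d$ and put $\varphi(t)=L^{-1}\log|\Xi(t\sqrt{2L}\,\zeta)|$. This function is subharmonic, vanishes at $0$, and is at most $o(1)$ on the disk $|t|\le3$. On the real axis it is a convex function minus a bounded quadratic, so it is uniformly Lipschitz on $[-2,2]$.

Suppose $\varphi(1)\le-c$ along a subsequence. Then $\varphi\le-c/2$ on a fixed interval around $1$. This interval has positive harmonic measure, seen from $0$, in the disk slit along it. The two-constant theorem~\cite[Sec.~4.3]{ransford} then gives $\varphi(0)<0$, a contradiction. Thus $\varphi(1)\to0$, that is,
\[
L^{-1}\log\E\exp\big(\sqrt{2L}\,\zeta\cdot(Y-x)\big)\to\sum_j\eta_j^2\zeta_j^2.
\]
The G\"artner--Ellis theorem~\cite[Thm.~2.3.6]{dz} gives (ii). Jensen's inequality, applied with small $\zeta$, gives $\E Y-x=o(\sqrt L)$.

\emph{Proof of (iii).} By~\eqref{eq:P2} with $D\le L\Lambda^2$ and $K\ge\Lambda^4$, we have $H(\mu')\ge\ell-o(\Delta)$ and $H(\nu')\ge\ell'-o(\Delta)$. The identity~\eqref{eq:id} also holds for $\mu'\otimes\nu'$, with its own marginals, and its left side is nonnegative. Therefore
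\[
\sum_ih(U_i,V_i)-\ell-\beta\ell'\ge nC_\beta+\sqrt n\,\big(\boldsymbol\lambda\cdot\E Y+\mathbf h\cdot(Y-\E Y)\big)-o(\Delta).
\]
Comparing with~\eqref{eq:good} gives (iii).

Finally, discard the rectangles whose conditional probability of the bad event exceeds $1/2$. Their weight is $O(\epsilon)$. For the others, (ii) and~\eqref{eq:good} give $|x|\le3\sqrt L$.
\end{IEEEproof}

\begin{lem}[Costly centers have small weight]\label{lem:costly}
Let $\theta\in\mathbb R^{\mathcal J}$ satisfy $|\theta|<1$ and
\begin{equation}\label{eq:costly}
a\cdot\theta+\sqrt{B(1-|\theta|^2)}>\sigma.
\end{equation}
Then, for some $\delta>0$ and all large $n$, the rectangles with $|x/\sqrt{2L}-\rho\theta|\le\delta$ have total weight at most $e^{-(|\theta|^2+\delta)L}$.
\end{lem}
\begin{IEEEproof}
Choose $y>0$ with $y^2<1-|\theta|^2$ and $a\cdot\theta+\sqrt B\,y>\sigma$. Recall that $\boldsymbol\lambda\cdot\rho\theta=a\cdot\theta$. For small $\delta$, Proposition~\ref{prop:rect}(iii) shows that on these rectangles the event $\mathbf h\cdot(Y-x)>y\sqrt{2BL}$ is bad. By part (ii), this event has probability at least $e^{-y^2L-o(L)}$. The total weight is therefore at most $e^{-(1-y^2)L+o(L)}$.
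\end{IEEEproof}

\subsection{First bound -- all subexponentially small errors}

Suppose $\sigma<\sqrt{\Vsp}$. Then some $\theta$ satisfies~\eqref{eq:costly} and $\sum_{j\in\mathcal J}\theta_j^2/\rho_j^2<1$. Write $\theta=\rho y$ with $|y|<1$.

The scaled centers $x/\sqrt{2L}$ lie in a compact set. Along a subsequence, their weights therefore satisfy an LDP with speed $L$ and some rate $J$~\cite[Lemma~4.1.23]{dz}. By Proposition~\ref{prop:rect}(ii), under the mixture of rectangles, $Y/\sqrt{2L}$ satisfies an LDP with rate $\min_{x'}[J(x')+I(y'-x')]$. This mixture is within $O(e^{-L})$ of the target law. Hence
\[
\min_{x'}\,[J(x')+I(y'-x')]=|y'|^2\qquad\text{whenever }|y'|<1.
\]
Let $x'$ attain the minimum at $y'=y$. Then $y'\mapsto I(y'-x')-|y'|^2$ has a local minimum at $y$. Differentiating in a coordinate with $\eta_j>0$ gives $x'_j=\rho_j^2y_j$. If $\eta_j=0$, the same equation follows from the finiteness of $I(y-x')$. So $x'=\rho\theta$ and
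\[
J(\rho\theta)=|y|^2-\sum_j\eta_j^2y_j^2=|\theta|^2.
\]
This contradicts Lemma~\ref{lem:costly} and proves Theorem~\ref{th:out}(a).

\subsection{Second bound -- errors at least $\exp(-n^{1/6})$}

Now let $L\le n^{1/6}$, so that $\Xi$ is bounded in Proposition~\ref{prop:rect}(i). Suppose $\sigma<\sqrt{\Vs}$. Choose $\theta$ satisfying~\eqref{eq:costly} and $\sum_j\kappa_j^*\theta_j^2<1$, and take $\delta$ from Lemma~\ref{lem:costly}.

We now use the definitions~\eqref{eq:tilde} for all $j\le d$, and put $\tilde\rho_j=\sqrt{1-\tilde\eta_j^2}$. We take $\tau$ small, depending on $\theta$ and $\delta$, so that in particular $\sum_j\tilde\kappa_j\theta_j^2<1$. Let $Y'=\sqrt{1-\tau}\,Y+\sqrt\tau\,N$. The next lemma removes the Gaussian component while keeping the mixing measure positive.

\begin{lem}[Deconvolution]\label{lem:deconv}
Suppose that $Y$, $x$ and $\Sigma$ are such that $\Xi$ is bounded on $|z|\le\Lambda\sqrt L$. Suppose also that the eigenvalues of
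\[
S=(1-\tau)\Sigma+\tau\,\mathrm{Id}-\diag(\tilde\eta_j^2)
\]
lie in $[\tau/3,1]$. Let $X\sim\mathcal N(\sqrt{1-\tau}\,x,S)$. Let $\|F\|_1,\|F\|_\infty\le e^L$, and put $G(y)=\E F(y+\tilde\eta N)$. Then there is a real function $\varrho$ with $\sup|\varrho|=o(1)$ such that
\[
\E F(Y')=\E\big[G(X)(1+\varrho(X))\big]+o(1).
\]
\end{lem}
\begin{IEEEproof}
By translation we may take $x=0$. Put $r_1=\Lambda\sqrt L$ and $D=\lceil\Lambda L\rceil$, so that $\sqrt D=o(r_1)$. Let $\Xi_D$ be the Taylor polynomial of degree $D$ of $z\mapsto\Xi(\sqrt{1-\tau}\,z)$. Its constant term is $1$. By Cauchy's estimate, its homogeneous part of degree $k$ is $O((|z|/r_1)^k)$.

Let $\phi_S$ be the density of $X$, and let $f=\Xi_D(-\nabla)\phi_S$. Then
\[
\frac{f(y)}{\phi_S(y)}=\E\,\Xi_D\big(S^{-1}y+iS^{-1/2}N\big),\qquad\text{so}\qquad
\Big|\frac{f(y)}{\phi_S(y)}-1\Big|\le O(1)\sum_{k=1}^D\Big(\frac{|y|+\sqrt D}{c\,r_1}\Big)^k.
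\]
The right side is $o(1)$ for $|y|\le\sqrt D$, and it has bounded second moment under $\phi_S$. By Cauchy--Schwarz, both $|f|$ and $\phi_S$ have mass at most $e^{-cD}$ outside this ball.

We now compare the density of $Y'$ with the convolution of $f$ and the law of $\tilde\eta N$. At frequencies $|t|\le r_1/2$, their Fourier transforms differ by $O(2^{-D}e^{-c|t|^2})$. At frequencies $|t|>r_1/2$, the first transform is at most $e^{-\tau|t|^2/2}$. The second is $O((2|t|/r_1)^De^{-c|t|^2})$, and $(2|t|/r_1)^D\le e^{o(|t|^2)}$ in this range. The two densities therefore differ by at most $e^{-cD}$ everywhere.

Since $D/L\to\infty$, all these errors remain $o(1)$ after integration against $F$ or $G$. Take $\varrho=f/\phi_S-1$ on the ball $|y|\le\sqrt D$, and $\varrho=0$ outside it.
\end{IEEEproof}

\subsubsection{The test function}
Put $\vartheta^*=\sqrt{2L}\,\theta$. Expand the square root of the $\mathcal N(\vartheta_j^*,\tilde\eta_j)$ density in the normalized functions $\mathsf H_k(\vartheta_j/\sqrt{2\tilde\eta_j})$. By~\eqref{eq:gen}, the squared coefficients form a Poisson law of mean $L\theta_j^2/(2\tilde\eta_j)$. Let $\mathsf K_j$ be the truncation of this expansion at degree $n_j=\lceil L(\theta_j^2+\tau')/(2\tilde\eta_j)\rceil$, where $\tau'>0$ is small.

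The truncation error is at most $e^{-cL}$ in $L^2$. This remains true after multiplication by $\vartheta_j-\vartheta_j^*$, by the three-term recurrence for $\mathsf H_k$. Define
\[
\Psi(\vartheta)=\big(d+2-|\vartheta-\vartheta^*|^2\big)\prod_j\mathsf K_j(\vartheta_j)^2.
\]
Then $\int\Psi\ge1$ and $\int|\Psi|=O(1)$. Moreover $\Psi\le L^{O(1)}$ everywhere, and $\Psi\le0$ outside the ball $\mathcal A=\{|\vartheta-\vartheta^*|^2\le d+2\}$.

The function $\Psi$ is a linear combination of the $\psi_k$ with $k_j\le2n_j+2$. For these indices and small enough $\tau'$,
\[
k\cdot\xi\le L\sum_j\tilde\kappa_j(\theta_j^2+\tau')+O(1)\le(1-c)L.
\]
Let $\phi$ be the standard Gaussian density. Since $\cosh\xi_j=1/\tilde\rho_j$ and $\sinh\xi_j=\tilde\eta_j/\tilde\rho_j$, Mehler's formula~\eqref{eq:mehler} gives, for a constant $c_0>0$,
\[
\phi(\vartheta)\,\E\psi_k(\tilde\rho\vartheta+\tilde\eta N)=c_0e^{-k\cdot\xi}\psi_k(\vartheta).
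\]
We take $F=c_0^{-1}\sum_ke^{k\cdot\xi}\langle\Psi,\psi_k\rangle\psi_k$. Using~\eqref{eq:tail} to bound the $L^1$ norms, we obtain
\begin{equation}\label{eq:F}
\|F\|_1,\ \|F\|_\infty\le e^{(1-c)L},\qquad G(\tilde\rho\vartheta)=\Psi(\vartheta)/\phi(\vartheta).
\end{equation}
In particular, $G\le0$ outside $\tilde\rho\mathcal A$, and $G\le e^{|\theta|^2L+o(L)}$ everywhere.

\subsubsection{The test separates the code from the target}
Under the target law, take $x=0$ and $\Sigma=\mathrm{Id}$. A Taylor expansion gives $\log|\Xi(z)|=O(|z|^3/\sqrt n)=o(1)$ for $|z|\le\Lambda\sqrt L$. Lemma~\ref{lem:deconv} applies with $X$ distributed as $\tilde\rho N$, and gives
\begin{equation}\label{eq:target}
\E_{\text{target}}F(Y')=\int\Psi+o(1)\int|\Psi|+o(1)\ge1-o(1).
\end{equation}

On a rectangle, $S=(\tau/2)\,\mathrm{Id}+o(1)$. Since $1+\varrho$ is positive, the lemma gives
\[
\E F(Y')\le e^{|\theta|^2L+o(L)}\,\mathbb P\{X\in\tilde\rho\mathcal A\}+o(1).
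\]
By Lemma~\ref{lem:costly}, the rectangles with $|x/\sqrt{2L}-\rho\theta|\le\delta$ contribute at most $o(1)$ in total. For every other rectangle, provided $\tau$ is small, the mean of $X$ is at distance at least $\frac\delta2\sqrt{2L}$ from $\tilde\rho\mathcal A$. The probability above is then at most $e^{-\delta^2L/(4\tau)+o(L)}\le e^{-L}$, so these rectangles also contribute at most $o(1)$.

The mixture of rectangles is within $O(\epsilon)$ of the target law, and $\epsilon\|F\|_\infty=o(1)$ by~\eqref{eq:F}. Hence $\E_{\text{target}}F(Y')\le o(1)$. This contradicts~\eqref{eq:target} and proves Theorem~\ref{th:out}(b).

\section{Discussion on the result}\label{sec:disc}

\subsection{The binary symmetric channel}

Let $U$ be uniform on $\{\pm1\}$, and let $V$ be the output of a binary symmetric channel with crossover probability $p\in(0,1/2)$. Put $m=1-2p$. For $m_2\in[\sqrt m,1)$ and $m_1=m/m_2$, let $W$ be a uniform sign with $\E[U|W]=m_1W$ and $\E[V|W]=m_2W$. Set
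\[
\beta=\frac{m_1\artanh m_1}{m_2\artanh m_2},\qquad\gamma=\frac{\artanh m_1}{m_2}.
\]

We first check regularity. Consider $H(p')+\beta H(q')+\gamma xy$, where $x$ and $y$ are the means of the laws $p'$ and $q'$. Its maximizers solve $x=\tanh(\gamma y)$ and $y=\tanh(\gamma x/\beta)$. By strict concavity of $\tanh$ on the positive axis, the solutions are $\pm(m_1,m_2)$ and the origin, and $\gamma^2>\beta$. The origin is thus a saddle point. It follows that $W$ is the unique minimizer in~\eqref{eq:Cb}, with $h-\lambda=\text{const}-\gamma uv$.

As $m_2$ increases, $\beta$ decreases continuously from $1$ to $0$, and distinct slopes touch the boundary at distinct points. Hence every boundary point with $0\le R_0<H(V|U)$ is regular.

Only the basis function $(uv-m)/\sqrt{1-m^2}$ has a nonzero coefficient $a_j$. For this function,
\begin{gather*}
\eta^2=\frac{(1-m_1^2)(1-m_2^2)}{1-m^2},\\
a^2=(\gamma-\beta\artanh m)^2(1-m^2)(1-\eta^2),\qquad B=(\beta\artanh m)^2(1-m^2)\,\eta^2.
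\end{gather*}
With $\kappa=\artanh(\eta)/\eta$, Definition~\ref{def:V} becomes
\[
\sqrt{\Vs}=\begin{cases}\sqrt{a^2+B},&(\kappa-1)a^2\le B,\\[1mm]
|a|/\sqrt\kappa+\sqrt{B(1-1/\kappa)},&(\kappa-1)a^2>B.\end{cases}
\]

Without common randomness, $\beta=1$, $m_1=m_2=\sqrt m$ and $\eta^2=p/(1-p)$. Evaluating the conditions of Remark~\ref{rem:phase} numerically gives three ranges.
\begin{itemize}
\item For $p$ below about $0.21$, we have $\Vsp=\Vs=\mathsf V$. Then~\eqref{eq:intro} holds for all subexponentially small errors, and the leading term of the reliability function is determined.
\item For $p$ between about $0.21$ and $0.31$, we have $\Vsp<\Vs=\mathsf V$.
\item For $p$ above about $0.31$, we have $\Vs<\mathsf V$.
\end{itemize}
As $p\to1/2$, we have $a^2\sim2m$, $B\sim m^2$ and $\kappa\sim\frac12\log(1/m)$. Therefore $\Vs/\mathsf V\sim2/\log(1/m)\to0$.

\subsection{Comparison with the normal approximation}

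When $R_0=0$, the constant $\mathsf V$ is the variance of $\imath(UV;W)$ under Wyner's optimal test channel. The correction $Q^{-1}(\epsilon)\sqrt{\mathsf V/n}$ suggested by~\cite{cos}, read with this variance, is correct in the range of Theorem~\ref{th:out}(b) exactly when $\sum_j(\kappa_j^*-1)a_j^2\le B$. Otherwise it is not a valid outer bound for small errors, and the example shows that it can overstate the cost of accuracy by any factor.

\subsection{Scope of the results}

We have not proved that $\Vs$ is optimal for $n^{1/6}<L=o(n)$ when $\Vsp<\Vs$. The restriction comes from Lemma~\ref{lem:deconv}, which needs $\Xi$ to be bounded, whereas in the larger range Proposition~\ref{prop:rect} gives only $|\Xi|\le e^{o(L)}$. Corollary~\ref{cor:rel} concerns the leading term near the boundary, and it does not determine the reliability function at a fixed distance from it. Targets with zero entries, non-regular points and errors bounded away from zero are not treated.

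\end{document}
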